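# Exact convergence rates for evolution strategies with arbitrary mutations: chaos, renewal and an entropy formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact convergence rates of evolution strategies are usually derived from the Harris-recurrence of an induced Markov chain, a property which can fail when mutations have no density. This paper gives a theory that covers continuous, discrete and deterministic mutations alike. We consider any comparison-based strategy with an adaptive step length on a convex quadratic problem in dimension $d$. We assume only logarithmic moments, and that very small step lengths tend to grow. From almost every starting point, either a run converges geometrically along no subsequence, or it converges at an exact linear rate. This rate is $-h/d$, where $h$ is the information carried by the rankings per generation. Linear convergence is thus equivalent to chaos. For the self-adaptive $(1,\lambda)$-strategy, $h$ is a deterministic constant, and we obtain a necessary and sufficient condition for convergence in terms of the induced chain. The rates persist near nondegenerate minima of smooth functions. Applications include the Bernoulli model of Bienvenüe and François for every $\lambda\geqslant3$, the one-fifth rule with $\pm1$ mutations, and compass search.

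*Keywords:* Evolution strategies; Linear convergence; Markov chains; Entropy; Piecewise affine maps

## 1. Introduction

The logarithm of the distance between an evolution strategy (ES) and the optimum is commonly observed to decrease along a straight line. Much of the theory of these algorithms aims at explaining why this line exists and what determines its slope.

Bienvenüe and François [5] reduced the question to the study of an induced Markov chain, the distance to the optimum divided by the step length. They derived a linear rate from the Harris-recurrence of this chain, and asked for recurrence and stability conditions. They also examined a one-dimensional model with Bernoulli mutations. With infinitely many offspring, its induced chain is a chaotic interval map, and the rate is $-\ln2$. They left the case of finitely many offspring unsolved, and raised the issue of how much the dynamics depend on the mutation distribution.

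The program based on Harris-recurrence has since been carried a long way. Auger [3] proved stability for the self-adaptive $(1,\lambda)$-ES on the sphere, and Auger and Hansen [4] turned the argument into a general method. Touré, Auger and Hansen [20] treated Gaussian strategies with recombination on scaling-invariant functions, under the condition that the step length increases on linear functions. Gissler [10] recently transferred such rates to local minima of smooth functions. These works obtain irreducibility from the mutation density. The Bernoulli model is not irreducible for any $\lambda$, so the method cannot reach it. Other approaches, such as those of [1,12] for elitist strategies and [14] for direct search, bound the speed without showing that a rate exists. Finally, Teytaud and Gelly [19] bounded the speed of any comparison-based algorithm by counting the possible outcomes of its comparisons.

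This paper shows that the chaotic example of [5] displays the general mechanism of convergence. We minimize
$$f(x)=\|x\|^2,\qquad x\in\mathbb R^d,\ d\geqslant1 .$$
Since the mutation distribution is arbitrary, a linear change of variables extends the results to all positive definite quadratic problems. Let $r_n$ be the distance to the optimum. Let $J_n$ be minus the logarithm of the probability of the first $n$ rankings given the mutations, the starting point being drawn from any density. Our main result (Theorem 3.1) implies that both limits in
$$\lim_{n\to\infty}\frac1n\ln^+\frac1{r_n}=\frac1d\,\lim_{n\to\infty}\frac{J_n}{n}$$
exist and agree almost surely. Whenever they are positive, the induced chain settles on an absolutely continuous stationary distribution. To our knowledge, the existence of the rate is new at this level of generality, and the identity is new even for Gaussian mutations.

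Several ideas come from ergodic theory. Pronzato, Wynn and Zhigljavsky [17] related the rates of line search algorithms to Lyapunov exponents and entropies of renormalized maps. Invariant densities are known for uniformly expanding piecewise affine maps [21], and for random maps whose weakest expansion is positive on logarithmic average [7]. They are also known under nonuniform expansion, for certain interval maps [13] or when orbits approach the singularities slowly [2]. Our maps contract on average outside a bounded set, and nothing is assumed about their approach to discontinuities. We borrow the use of image sets as states from Hofbauer [11], the control of their boundaries from Chernov [8], and full returns from Young [22]. The low local complexity of piecewise affine or conformal maps is exploited in [6,15].

Section 2 describes the strategies and Section 3 proves the main result. Section 4 gives a zero–one law and a convergence criterion for self-adaptation. Section 5 deals with smooth problems, and Section 6 with examples.

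## 2. Strategies with an adaptive step length

We use essentially the framework of [4]. Let $U_1,U_2,\dots$ be independent copies of a random element $U$, which may be constant. A value $u$ determines $\lambda\geqslant2$ trial steps $y^1(u),\dots,y^\lambda(u)\in\mathbb R^d$. Given the solution $X_n$ and the step length $\sigma_n$, let $I_{n+1}$ be the permutation that sorts the values
$$f\big(X_n+\sigma_ny^\ell(U_{n+1})\big),\qquad \ell=1,\dots,\lambda,$$
ties being broken in favor of the smaller label. The update is
$$X_{n+1}=X_n+\sigma_n\,b(U_{n+1},I_{n+1}),\qquad \sigma_{n+1}=\sigma_n\,a(U_{n+1},I_{n+1}). \tag{1}$$
The functions $y^\ell$, $b$ and $a>0$ are only assumed measurable. This includes self-adaptation, recombination, success rules and direct search. Elitist selection is obtained with $y^1=0$.

By scaling we take $\sigma_0=1$. A random $X_0$ is always independent of the $U_n$. Put $r_n=\|X_n\|$ and $Z_n=X_n/\sigma_n$. The ranking has the form $I_{n+1}=I(Z_n,U_{n+1})$, so that $(Z_n)$ is a Markov chain on $\mathbb R^d$, the *induced chain*. Define
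$$m(z)=E\big[\ln a(U,I(z,U))\big],$$
$$\Lambda(u)=\max_i|\ln a(u,i)|+\max_i\ln(1+\|b(u,i)\|)+\max_\ell\ln(1+\|y^\ell(u)\|).$$
Two hypotheses are in force throughout:
$$\text{(H1)}\quad E[\Lambda(U)]<\infty,\qquad\qquad \text{(H2)}\quad \liminf_{\|z\|\to\infty}m(z)>0 .$$
Hypothesis (H2) says that a step length which is much too small tends to grow. It is the counterpart of the condition on linear functions in [10,20].

Write $\Lambda_n=\Lambda(U_n)$, and let $\mathcal G_n$ be generated by $Z_0,U_1,\dots,U_n$. By (H1), $\Lambda_n=o(n)$ a.s. Moreover, if $\chi_n$ is $\mathcal G_n$-measurable and $|\chi_n|\leqslant\Lambda_n$, then
$$\sum_{k\leqslant n}\big(\chi_k-E[\chi_k\mid\mathcal G_{k-1}]\big)=o(n)\quad\text{a.s.} \tag{2}$$
This follows from the strong law for square integrable martingales, after truncation on $\{\Lambda_k\leqslant k\}$.

**Lemma 2.1.** *From every starting point, $\ln(1+\|Z_n\|)=o(n)$ a.s. For every $\varepsilon>0$ there is an $R$, independent of the starting point, such that a.s.*
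$$\limsup_n\frac1n\#\{k<n:\|Z_k\|>R\}\leqslant\varepsilon .$$

**Proof.** Let $W_n=\ln(1+\|Z_n\|)$. Since $Z_{n+1}=(Z_n+b)/a$, we have $|W_{n+1}-W_n|\leqslant\Lambda_{n+1}$. For fixed $U_{n+1}$, the quantity $W_{n+1}-W_n+\ln a$ tends to $0$ as $\|Z_n\|\to\infty$. By dominated convergence and (H2), there are $\gamma,t_0>0$ such that $E[W_{n+1}-W_n\mid\mathcal G_n]\leqslant-\gamma$ when $W_n\geqslant t_0$.

For $t\geqslant t_0$, let $\varphi(x)=\int_0^x\min(1,(s-t)^+/t)\,ds$. Then
$$\varphi(x+v)\leqslant\varphi(x)+\varphi'(x)v+|v|\min(1,|v|/t).$$
The drift of $\varphi(W_n)$ is therefore at most $-\gamma\mathbf 1\{W_n\geqslant2t\}+e(t)$, where $e(t)=E[\Lambda_1\min(1,\Lambda_1/t)]$. By (2),
$$\varphi(W_n)+\gamma\,\#\{k<n:W_k\geqslant2t\}\leqslant ne(t)+o(n).$$
Both assertions follow, because $\varphi(x)\geqslant(x-2t)^+$ and $e(t)\to0$ as $t\to\infty$. □

The displacement $Y_n=X_n-X_0$ and the step length $\sigma_n$ depend only on $U_1,\dots,U_n$ and $I_1,\dots,I_n$. Once these are fixed,
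$$Z_n=(Z_0+Y_n)/\sigma_n \tag{3}$$
is the image of $Z_0$ by a homothety. In addition,
$$\|z+y\|^2-\|z+y'\|^2=2\big\langle y-y',\,z+\tfrac12(y+y')\big\rangle, \tag{4}$$
so each comparison of two distinct trial points is decided by a hyperplane.

Given the $U_k$, the starting points that produce a prescribed sequence of $n$ rankings thus form a convex set, called an *$n$-cylinder*. There are at most $(\lambda!)^n$ of them. In particular, $Z_n$ has a density whenever $Z_0$ has one. Let $C_n$ be the $n$-cylinder containing $Z_0$. If $Z_0$ has distribution $\pi$, the *information* in the first $n$ rankings is
$$J_n=-\ln\pi(C_n).$$
Its mean is the Shannon entropy of $(I_1,\dots,I_n)$ given $(U_1,\dots,U_n)$. We write $V$ for volume.

**Lemma 2.2.** *Assume that $\pi$ has a density. Let $\hat z_n\in\mathbb R^d$ be any measurable function of $U_1,\dots,U_n,I_1,\dots,I_n$, and let $B$ be a unit cube. Almost surely, for all large $n$,*
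$$-d\ln\|Z_0-\hat z_n\|-3\ln n\ \leqslant\ J_n\ \leqslant\ -\ln V(C_n\cap B)+2\ln n .$$

**Proof.** Let $p$ be the density and $\omega_d$ the volume of the unit ball. Condition on the $U_k$, so that $\hat z_n$ is constant on each cylinder. Summing over cylinders gives
$$P\big(p(Z_0)\leqslant n,\ \|Z_0-\hat z_n\|^d<n^{-3}\pi(C_n)\big)\leqslant\sum_Cn\,\omega_dn^{-3}\pi(C)=\omega_dn^{-2},$$
$$P\big(\pi(C_n)<n^{-2}V(C_n\cap B)\big)\leqslant\sum_Cn^{-2}V(C\cap B)=n^{-2}.$$
The Borel–Cantelli lemma completes the proof. □

## 3. Renewal and the entropy formula

Consider an observer who sees the mutations and the rankings, but not the starting point. For this observer, $Z_n$ is uniformly distributed on a convex set. Comparisons cut this set, and decreases of the step length inflate it. We shall prove that cutting is too slow to offset a geometric inflation. As a result, the set repeatedly covers a fixed cube, and this makes the process start afresh.

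For a convex body $K$, let $S(K)$ be its surface area, with $S(K)=2$ when $d=1$. We use the following classical facts (see [18]). The area $S$ increases with inclusion. A hyperplane section of $K$ has area at most $S(K)/2$. The points of $K$ within distance $t$ of $\partial K$ have volume at most $tS(K)$. The *thickness* $w(K)=V(K)/S(K)$ and the inradius $\rho(K)$ satisfy
$$w(K)\leqslant\rho(K)\leqslant d\,w(K). \tag{5}$$
Pieces of zero volume are ignored, and convex sets are identified with their closures.

**Lemma 3.1.** *Let $K$ be a convex body.*

(a) *If $L$ hyperplanes cut $K$ into cells, and the cells are grouped into convex pieces, the pieces have total surface area at most $(L+1)S(K)$.*

(b) *For a cubic grid of any mesh $\delta$, the cubes $Q$ that are not contained in $K$ satisfy $\sum_QS(K\cap Q)\leqslant8d^2S(K)$.*

**Proof.** Each hyperplane adds twice the area of its section, and grouping cells does not increase the total. This gives (a).

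For (b), let $F$ be a facet of $Q$. From each point of $F\cap K$, follow the segment of length $\delta$ that crosses $Q$ orthogonally to $F$. Either this segment stays in $K$, or it meets $\partial K\cap Q$. Hence
$$\operatorname{area}(F\cap K)\leqslant V(K\cap Q)/\delta+\operatorname{area}(\partial K\cap Q).$$
Adding the $2d$ facets, we get
$$S(K\cap Q)\leqslant(2d+1)\operatorname{area}(\partial K\cap Q)+2d\,V(K\cap Q)/\delta .$$
Almost every point of $\partial K$ belongs to at most two cubes. If $Q\not\subset K$, then $K\cap Q$ lies within $\delta\sqrt d$ of $\partial K$. The sum is thus at most $(4d+2+2d^{3/2})S(K)\leqslant8d^2S(K)$. □

Fix $\varepsilon>0$. We divide time into blocks of $N$ generations, where
$$\ln\big(8d^2(N\lambda^2+1)\big)+2\leqslant\varepsilon N. \tag{6}$$
Given $\mathbf u=(u_1,\dots,u_N)$, consider all hyperplanes of starting points on which two distinct trial points are tied at one of these $N$ steps, after any formal sequence of earlier rankings. This finite family delimits the $N$-cylinders.

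The family may have exponentially many members, but it has *at most $N\lambda^2$ directions*. Indeed, by (3) and (4), the normals are the vectors $y^\ell(u_k)-y^{\ell'}(u_k)$, whatever the earlier rankings. Let $\operatorname{gap}(\mathbf u)\in(0,\infty]$ be the least distance between two distinct parallel members. Choose $\delta$, the inverse of an integer, such that
$$P\big(\operatorname{gap}(U_1,\dots,U_N)\leqslant\delta\sqrt d\,\big)\,N\ln\lambda!\leqslant1. \tag{7}$$
Set $M(\mathbf u)=N\lambda^2+1$ if $\operatorname{gap}(\mathbf u)>\delta\sqrt d$, and $M(\mathbf u)=(\lambda!)^N$ otherwise. If a convex body $K$ lies in a cube of side $\delta$, then
$$\sum_{N\text{-cylinders }C}S(K\cap C)\leqslant M(\mathbf u)\,S(K). \tag{8}$$
In the first case, $K$ meets at most one hyperplane in each direction, and Lemma 3.1(a) applies. In the second case, each piece has area at most $S(K)$.

Now take the grid $\delta\mathbb Z^d$. For a grid cube $Q$, let $P_Q$ be the law of the process when $Z_0$ is uniform on $Q$. We work under $P_{Q_0}$ for an arbitrary grid cube $Q_0$.

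Let $Q_j$ be the a.s. unique grid cube containing $Z_{jN}$. The *record* of block $j\geqslant1$ consists of $Q_j$ and the pairs $(U_n,I_n)$ for $(j-1)N<n\leqslant jN$. Let $\mathcal F_j$ be generated by the first $j$ records. Let $D_j\subset Q_0$ be the convex set of starting points that give these records with the same $U_n$. Let $K_j\subset Q_j$ be its image by the homothety (3) at time $jN$.

Given $\mathcal F_j$, the point $Z_0$ is uniform on $D_j$, the point $Z_{jN}$ is uniform on $K_j$, and both are independent of the later $U_n$. One obtains $K_j$ from $K_{j-1}$ by intersecting with an $N$-cylinder, applying the homothety of this cylinder, and intersecting with $Q_j$.

Call $j$ a *renewal* if $K_j=Q_j$. In particular, $0$ is a renewal. On the event $\{K_j=Q\}$, the process after time $jN$ has conditional law $P_Q$ given $\mathcal F_j$. The thickness $w_j=w(D_j)=\sigma_{jN}w(K_j)$ satisfies
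$$w_j\leqslant\frac\delta2\,\sigma_{jN}\quad\text{always},\qquad w_j=\frac\delta{2d}\,\sigma_{jN}\quad\text{at renewals}. \tag{9}$$

**Lemma 3.2.** *Let $\Delta_j=\ln^+(w_{j-1}/w_j)$ if $j$ is not a renewal, and $\Delta_j=0$ otherwise. Almost surely,*
$$\limsup_k\frac1k\sum_{j=1}^k\Delta_j\leqslant\varepsilon N .$$

**Proof.** Condition on $\mathcal F_{j-1}$ and on the values $\mathbf u$ of the $U_n$ in block $j$. The possible values $D$ of $D_j$ tile $D_{j-1}$, and each has probability $V(D)/V(D_{j-1})$. The conditional mean of $(w_{j-1}/w_j)\mathbf 1\{j\text{ is not a renewal}\}$ is therefore
$$\sum_{D\text{ giving no renewal}}\frac{S(D)}{S(D_{j-1})}\leqslant8d^2M(\mathbf u).$$
To get the inequality, apply (8) to $K_{j-1}$, and then Lemma 3.1(b) to the image of each piece. Homotheties preserve ratios of areas.

By Markov's inequality, $\Delta_j$ exceeds $\ln(8d^2M(\mathbf u))+t$ with conditional probability at most $e^{-t}$. So the $\Delta_j$ have bounded second moments, and (6) and (7) give $E[\Delta_j\mid\mathcal F_{j-1}]\leqslant\varepsilon N$. The strong law for martingales concludes. □

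The first consequence is that cylinders are never much thinner than the smallest step length used so far,
$$s_n=\min_{k\leqslant n}\sigma_k .$$

**Lemma 3.3.** *Let $B$ be the unit cube of the grid $\mathbb Z^d$ containing $Z_0$, and let $\rho_n=\rho(C_n\cap B)$. From almost every starting point, $\ln\rho_n\geqslant\ln s_n-o(n)$ a.s.*

**Proof.** Let $k=\lceil n/N\rceil$, so that $D_k\subset C_n\cap B$. Going back to the last renewal not later than $k$, and using (5) and (9), we find
$$\rho_n\geqslant w_k\geqslant\frac\delta{2d}\,s_{kN}\exp\Big(-\sum_{j\leqslant k}\Delta_j\Big).$$
Since $\Lambda_n=o(n)$, we have $\ln s_{kN}=\ln s_n+o(n)$. By Lemma 3.2, $\liminf n^{-1}\ln(\rho_n/s_n)\geqslant-\varepsilon$. This holds for every $Q_0$, hence from almost every starting point, and $\varepsilon$ is arbitrary. □

The second consequence is that a geometric decrease of the step length, even along a subsequence, forces frequent renewals. Let
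$$\mathcal E_\varepsilon=\Big\{\liminf_n\tfrac1n\ln\sigma_n<-3\varepsilon\Big\}.$$

**Lemma 3.4.** *There is a finite set $\mathcal Q_\varepsilon$ of grid cubes, independent of $Q_0$, such that a.s. on $\mathcal E_\varepsilon$, some $Q\in\mathcal Q_\varepsilon$ satisfies*
$$\limsup_k\frac1k\#\{j\leqslant k:K_j=Q\}>0 .$$

**Proof.** Let $\Gamma_j$ be $\ln d$ plus the sum of the $\Lambda_n$ over block $j$. These variables are i.i.d. and integrable. By (9), $\ln(w_{j-1}/w_j)\leqslant\Gamma_j$ when $j$ is a renewal.

Choose $\theta>0$ with $E[\Gamma_1\mathbf 1\{\Gamma_1>\theta\}]\leqslant\varepsilon N$, and let $\nu_k$ count the renewals among $1,\dots,k$. By (9), Lemma 3.2 and the law of large numbers,
$$-\ln\sigma_{kN}\leqslant\ln d+\sum_{j\leqslant k}\ln\frac{w_{j-1}}{w_j}\leqslant2\varepsilon Nk+\theta\nu_k+o(k).$$
Since $\Lambda_n=o(n)$, the lower limit defining $\mathcal E_\varepsilon$ is unchanged along multiples of $N$. Hence $\limsup\nu_k/k\geqslant\varepsilon N/\theta$ on $\mathcal E_\varepsilon$.

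Take the radius $R$ given by Lemma 2.1 for $\varepsilon/(2\theta)$. The indices $j$ with $\|Z_{jN}\|>R$ have upper frequency at most $\varepsilon N/(2\theta)$. Renewals with $\|Z_{jN}\|\leqslant R$ therefore have positive upper frequency. We let $\mathcal Q_\varepsilon$ be the set of grid cubes that meet the ball $\{\|z\|\leqslant R\}$. □

We can now prove the main result. For a stationary distribution $\mu$ of the induced chain, put
$$\kappa(\mu)=\int m\,d\mu .$$

**Theorem 3.1.** *Consider any strategy (1) satisfying (H1) and (H2). There is an at most countable, possibly empty, set $\mathcal M$ of ergodic stationary distributions of $(Z_n)$ with the following properties.*

1. *Each $\mu\in\mathcal M$ has a density which is bounded away from zero on some cube, and $\kappa(\mu)<0$. For each $c>0$, only finitely many $\mu\in\mathcal M$ have $\kappa(\mu)<-c$.*

2. *From Lebesgue-almost every starting point, almost surely, one of the following occurs.*

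   (i) *Both $\liminf\frac1n\ln r_n\geqslant0$ and $\liminf\frac1n\ln\sigma_n\geqslant0$.*

   (ii) *The empirical distributions of $(Z_n)$ converge weakly to some $\mu\in\mathcal M$, and*
   $$\lim\frac1n\ln r_n=\lim\frac1n\ln\sigma_n=\kappa(\mu).$$

3. *If the starting point is drawn from any density, then a.s. $J_n/n$ tends to $0$ in case* (i), *and to $-d\,\kappa(\mu)$ in case* (ii).

**Proof.** *Stationary distributions.* Fix $\varepsilon$ and $Q\in\mathcal Q_\varepsilon$. Under $P_Q$, let $\tau=N\min\{j\geqslant1:K_j=Q\}$. The times between successive visits of $(K_j)$ to $Q$ are independent copies of $\tau$. If $E_Q[\tau]=\infty$, these visits a.s. have frequency zero, whatever $Q_0$.

Suppose that $E_Q[\tau]<\infty$, and define
$$\mu_Q(A)=\frac1{E_Q[\tau]}\,E_Q\Big[\sum_{n<\tau}\mathbf 1_A(Z_n)\Big]. \tag{10}$$
The time $\tau$ is a stopping time for $(\mathcal G_n)$, and $Z_\tau$ is uniform on $Q$, like $Z_0$. Hence $\mu_Q$ is stationary. It has a density because every $Z_n$ has one. The term $n=0$ bounds this density from below on $Q$.

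Wald's identity gives $E_Q[\sum_{n\leqslant\tau}\Lambda_n]<\infty$, and so
$$E_Q[\ln\sigma_\tau]=E_Q\Big[\sum_{n<\tau}m(Z_n)\Big]=\kappa(\mu_Q)\,E_Q[\tau].$$
Let $\mathcal R_k$ be the list of records in the $k$th cycle between visits to $Q$. The $\mathcal R_k$ are i.i.d. and determine the increments of $\ln\sigma_n$. By the law of large numbers, $n^{-1}\ln\sigma_n\to\kappa(\mu_Q)$, $P_Q$-a.s.

Assume in addition that $\kappa(\mu_Q)<0$. Then $X_n\to0$ by Lemma 2.1. Thus $Z_0=-\lim Y_n$ is a function of $(\mathcal R_1,\mathcal R_2,\dots)$, and the state at the beginning of cycle $k$ is the same function of $(\mathcal R_k,\mathcal R_{k+1},\dots)$. For a bounded measurable $\psi$, the sums of $\psi(Z_n)$ over successive cycles therefore form a stationary ergodic sequence. Birkhoff's theorem gives
$$\frac1n\sum_{k<n}\psi(Z_k)\to\int\psi\,d\mu_Q\qquad P_Q\text{-a.s.} \tag{11}$$
This event is shift invariant. By (10), it also has probability one when $Z_0$ has distribution $\mu_Q$. So $\mu_Q$ is ergodic.

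Let $\mathcal M$ consist of all the $\mu_Q$ with $\kappa(\mu_Q)<0$ obtained for $\varepsilon=1,\frac12,\frac13,\dots$

*Behavior of the step length.* Fix one of these values of $\varepsilon$. By Lemma 3.4, almost every run in $\mathcal E_\varepsilon$ has a renewal at some $Q\in\mathcal Q_\varepsilon$ with $E_Q[\tau]<\infty$. After the first visit to $Q$, the process has law $P_Q$. Hence $n^{-1}\ln\sigma_n\to\kappa(\mu_Q)$, which must be negative. By (11), applied to a countable convergence-determining class, the empirical distributions tend to $\mu_Q\in\mathcal M$.

This holds for every $Q_0$, and hence from almost every starting point. The events $\mathcal E_\varepsilon$ exhaust $\{\liminf n^{-1}\ln\sigma_n<0\}$.

Now let $\mu\in\mathcal M$ satisfy $\kappa(\mu)<-3\varepsilon$. Almost all runs started in the cube that defines $\mu$ belong to $\mathcal E_\varepsilon$ and have empirical limit $\mu$. So $\mu=\mu_Q$ for some $Q$ in the finite set $\mathcal Q_\varepsilon$. This proves assertion 1.

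*Distance and information.* Let $\pi$ have a density. We apply Lemma 2.1, then Lemma 2.2 with $\hat z_n=-Y_n$, and then Lemma 3.3 with $V(C_n\cap B)\geqslant\omega_d\rho_n^d$. Almost surely,
$$-d\ln\sigma_n-o(n)\ \leqslant\ -d\ln r_n\ \leqslant\ J_n+o(n)\ \leqslant\ -d\ln s_n+o(n).$$
If $n^{-1}\ln\sigma_n\to\kappa(\mu)<0$, then $n^{-1}\ln s_n$ has the same limit, and all four terms equal $-d\kappa(\mu)n+o(n)$. Otherwise $\liminf n^{-1}\ln\sigma_n\geqslant0$, so that $\ln s_n=o(n)$. Then $J_n=o(n)$ and $\liminf n^{-1}\ln r_n\geqslant0$. This proves assertion 3. Choosing an everywhere positive density gives assertion 2. □

**Comments.** By (3), the derivative of the map $Z_0\mapsto Z_n$ is $\sigma_n^{-1}$ times the identity. In case (ii), the induced dynamics thus have $d$ Lyapunov exponents equal to $-\kappa(\mu)>0$. Assertion 3 is then a formula of Pesin type (compare [16]): the entropy is the sum of the exponents. A run converges linearly exactly when its information rate is positive.

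The theorem also shows that these strategies lose no speed by forgetting their past. Locating the optimum relative to the starting point amounts to estimating $Z_0$. By Lemma 2.2 and assertion 3, every estimator built from all past mutations and rankings satisfies
$$\liminf\frac1n\ln\|Z_0-\hat z_n\|\geqslant\kappa(\mu)$$
in case (ii). No averaging, extrapolation or model fitted to the rankings has a better rate than the current solution. In case (i), no such estimator converges geometrically.

Finally, the uniform stationary distribution found in [5] reflects a general fact. Every linearly convergent strategy has an exactly uniform distribution at suitable renewal times, and these times have a finite mean spacing.

## 4. A zero–one law for self-adaptive strategies

In the self-adaptive $(1,\lambda)$-ES, $U$ consists of $\lambda$ independent pairs $(\eta^\ell,\xi^\ell)$ with a common distribution on $(0,\infty)\times\mathbb R^d$. With $\star$ denoting the best label, we have
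$$y^\ell=\eta^\ell\xi^\ell,\qquad a=\eta^\star,\qquad b=\eta^\star\xi^\star .$$
Hypothesis (H1) holds when $E[|\ln\eta|+\ln(1+\|\xi\|)]<\infty$. We require no density, no symmetry, and no independence between $\eta$ and $\xi$.

**Lemma 4.1.** *For this strategy, every $\mu\in\mathcal M$ has an almost everywhere positive density.*

**Proof.** Write $\mu=\mu_Q$, and let $A$ be the set where its density is positive. Let $\Phi_n$ be the random map $Z_0\mapsto Z_n$. By stationarity and Fubini's theorem, almost surely $\Phi_n(z)\in A$ for almost every $z\in Q$. Since $\Phi_n$ is made of finitely many homotheties,
$$V(\Phi_n(Q)\setminus A)=0\quad\text{a.s.} \tag{12}$$

Choose one run, started at an interior point $z_0$ of $Q$, such that $\sigma_n\to0$, $X_n\to0$, and all selected pairs belong to the support of the mutation distribution. Almost every run under $P_Q$ will do. Its homothety $g$ at time $n$ has inverse $g^{-1}(x)=z_0-X_n+\sigma_nx$. Given a closed ball $G$, fix $n$ so large that $g^{-1}(G)$ lies in the interior of $Q$. Let $\beta>0$ be smaller than the distance from $g^{-1}(G)$ to $\partial Q$.

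With positive probability, in each of the first $n$ generations, all $\lambda$ pairs are as close as we wish to the pair selected in the chosen run. Hence, with positive probability, the homotheties $g_i$ associated with all $(\lambda!)^n$ formal ranking sequences $i$ satisfy
$$\|g_i^{-1}-g^{-1}\|\leqslant\beta\quad\text{on }G.$$
Take an outcome for which this bound and (12) both hold.

The $n$-cylinders are delimited by at most $n\lambda^2(\lambda!)^n$ hyperplanes. Suppose that $x\in G$ and that $g^{-1}(x)$ is at distance more than $\beta$ from all of them. The closed ball of radius $\beta$ around $g^{-1}(x)$ then lies in $Q$ and in a single cylinder, say that of $i$. Thus $x=\Phi_n(g_i^{-1}(x))\in\Phi_n(Q)$.

The remaining points of $G$ have volume $O(\beta)$, with a constant that depends only on $d,n,\lambda,G$ and $g$. By (12), $V(G\setminus A)=O(\beta)$. Both $\beta$ and $G$ are arbitrary. □

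**Theorem 4.1.** *Consider the self-adaptive $(1,\lambda)$-ES under (H1) and (H2). There is a constant $h\geqslant0$ such that, for every initial density, $J_n/n\to h$ a.s. and in mean. The following are equivalent.*

(a) *$h>0$.*

(b) *From a set of starting points of positive volume, $\liminf\frac1n\ln r_n<0$ with positive probability.*

(c) *The induced chain has an absolutely continuous stationary distribution $\mu$ with $\kappa(\mu)<0$.*

*When they hold, $\mu$ is the only absolutely continuous stationary distribution, and it is equivalent to Lebesgue measure. From almost every starting point,*
$$\frac1n\ln r_n\to\kappa(\mu)=-\frac hd\qquad\text{a.s.}$$
*For each Borel set $A$, from almost every starting point, the chain a.s. visits $A$ with frequency $\mu(A)$.*

**Proof.** If $\mathcal M\neq\emptyset$, then (c) holds. Under (c), Birkhoff's theorem shows that $n^{-1}\ln\sigma_n$ has a limit with negative mean when $Z_0$ has distribution $\mu$. Case (ii) of Theorem 3.1 then has positive probability, which gives (b). By the same theorem, (b) implies $\mathcal M\neq\emptyset$.

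If $\mathcal M=\emptyset$, then $J_n/n\to0$ a.s., and we set $h=0$. Otherwise, take $\mu\in\mathcal M$. It is ergodic, and equivalent to Lebesgue measure by Lemma 4.1. Birkhoff's theorem therefore applies from almost every starting point. It gives the frequencies $\mu(A)$, and hence uniqueness. Together with (2), it also gives $n^{-1}\ln\sigma_n\to\kappa(\mu)$. Theorem 3.1 now yields the limits of $n^{-1}\ln r_n$ and $J_n/n$, with $h=-d\kappa(\mu)>0$.

Finally, $P(J_n>n\ln\lambda!+t)\leqslant e^{-t}$, because there are at most $(\lambda!)^n$ cylinders. So $J_n/n$ is uniformly integrable and converges in mean. □

**Comments.** The last assertion of the theorem is the recurrence property that replaces the hypothesis of Theorem 4.1 in [5]. Harris-recurrence itself is not necessary for linear convergence, as Section 6 shows. Its almost everywhere version needs no separate verification, because it follows from (b). Any drift argument that proves (b), however crude, now gives an exact deterministic rate.

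## 5. Remarks on smooth problems

Let $f$ be measurable, and continuously differentiable near a point $x^*$. Assume that
$$\nabla f(x)=H(x-x^*)+O(\|x-x^*\|^{1+\alpha}),$$
where $H$ is symmetric positive definite and $\alpha>0$. After an affine change of variables, which transforms the trial steps and the updates accordingly, we may take $x^*=0$ and $H=2\,\mathrm{Id}$. We assume (H1) and (H2) for the resulting strategy on the sphere, whose run from $(z,1)$ is still denoted by $(X_n,\sigma_n)$.

For Gaussian mutations, Gissler [10] coupled the runs on $f$ and on its quadratic model, using Gaussian anti-concentration to exclude near ties. Lemma 3.3 excludes them for every mutation distribution.

**Theorem 5.1.** *For almost every $z$, almost surely in case* (ii), *there is a random $t^*>0$ with the following property. For every $t\in(0,t^*]$, the run on $f$ started from $(tz,t)$ and driven by the same $U_n$ equals $(tX_n,t\sigma_n)$ for all $n$.*

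*In particular, for the self-adaptive $(1,\lambda)$-ES with $h>0$, this run converges to $x^*$ at the exact rate $-h/d$ with probability tending to one as $t\to0$.*

**Proof.** Take $Z_0$ uniform on a unit cube $B$ of the grid $\mathbb Z^d$. Given $U_1,\dots,U_{n+1}$ and $I_1,\dots,I_n$, it is uniform on $K=C_n\cap B$. The probability that it lies within distance $v$ of a given hyperplane is at most $vS(K)/V(K)\leqslant dv/\rho_n$. Apply this with $v=\rho_n/n^2$ to the at most $\lambda^2$ hyperplanes on which a comparison of generation $n+1$ is tied.

Let $e_n$ be the minimum of $1$ and the distance from $Z_n$ to the hyperplanes (4) of that generation. Almost surely all $e_n$ are positive. By (3) and the Borel–Cantelli lemma, $e_n\geqslant\min(1,\rho_n/(n^2\sigma_n))$ for large $n$. In case (ii), Lemma 3.3 then gives $\ln e_n=o(n)$.

Write $\kappa=\kappa(\mu)<0$. The trial points of generation $n+1$ have norm at most
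$$R_n=\sigma_n\big(\|Z_n\|+e^{\Lambda_{n+1}}\big)=e^{\kappa n+o(n)}.$$
Consider two of them, with steps $y\neq y'$, and multiply them by $t$. By (4), their squared norms differ by at least $2t^2\sigma_n^2\|y-y'\|e_n$.

When $t\sup_nR_n$ is small, the mean value theorem shows that replacing the squared norm by $f$ changes this difference by at most $C(tR_n)^{1+\alpha}\,t\sigma_n\|y-y'\|$. The ratio of the second bound to the first is
$$\frac C2\,t^\alpha\,\frac{R_n^{1+\alpha}}{\sigma_ne_n}.$$
The last fraction equals $e^{\alpha\kappa n+o(n)}$, so it is bounded in $n$. For small $t$ the ratio is below one for all $n$. By induction, the two runs have the same rankings. □

## 6. Examples of chaos with finitely many offspring

We first return to the model of Section 5 in [5]. Here $d=1$, and the variables $\xi$ and $\eta$ are independent and uniform on $\{-1,1\}$ and $\{\frac12,2\}$. The rationals and the irrationals are two disjoint absorbing sets for the induced chain. It is therefore neither irreducible nor Harris-recurrent.

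**Theorem 6.1.** *For every $\lambda\geqslant3$, the Bernoulli model satisfies the hypotheses and the equivalent conditions of Theorem 4.1. From almost every starting point, $\frac1n\ln r_n\to-h_\lambda$ a.s., where the entropy $h_\lambda$ satisfies*
$$0<\big(1-2(\tfrac34)^\lambda-2(\tfrac14)^\lambda\big)\ln2\ \leqslant\ h_\lambda\ \leqslant\ \ln2 .$$

**Proof.** Let $Z_0$ have a density, so that $z=|Z_n|>0$ a.s. Each offspring makes one of four equally likely moves.

| Move | $\eta$ | Distance to the optimum, divided by $\sigma_n$ | Next value $z'$ |
|---|---|---|---|
| 1 | $1/2$ | $\lvert z-1/2\rvert$ | $\lvert 2z-1\rvert$ |
| 2 | $1/2$ | $z+1/2$ | $2z+1$ |
| 3 | $2$ | $\lvert z-2\rvert$ | $\lvert z/2-1\rvert$ |
| 4 | $2$ | $z+2$ | $z/2+1$ |

The best move is 1 for $z<5/4$ and 3 for $z>5/4$. It is selected with probability $p=1-(3/4)^\lambda$. Move 4 is always the worst, and is selected with probability $q=4^{-\lambda}$. For $z>5/4$ we get $m(z)=(2p+2q-1)\ln2$, which is positive for $\lambda\geqslant3$. So (H2) holds.

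Let $k(z)$ be the least integer $k\geqslant0$ with $z+2\leqslant3\cdot2^k$. Define the cost of a move as
$$\log_2\eta+2k(z')-2k(z).$$
Costs are bounded. Every move has $z'+2\leqslant2(z+2)$, so it raises $k$ by at most one. Moves 1 and 2 thus cost at most $1$, and move 4 at most $3$. Move 3 leaves $k$ at zero if $z\leqslant1$, and costs $1$. If $z>1$, it lowers $k$ by one and costs $-1$. For $z<5/4$, move 1 leaves $k$ unchanged and costs $-1$.

The best move therefore always costs $-1$, and the mean cost is at most
$$-p+(1-p-q)+3q=-(2p-2q-1).$$
The total cost of $n$ generations is at least $\log_2\sigma_n-2k(|Z_0|)$. By the strong law for martingales,
$$\limsup\tfrac1n\log_2\sigma_n\leqslant-(2p-2q-1)\leqslant-\tfrac18 .$$
This excludes case (i) and gives the lower bound. The upper bound holds because $\eta\geqslant1/2$. □

Letting $\lambda\to\infty$ recovers the rate $-\ln2$ of [5].

Our other examples are elitist. A *success* is a strict improvement on the parent $y^1=0$. The strategy then moves to the best trial point, and otherwise it stays in place.

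In the $(1+1)$-ES with target success rate $p_0\in(0,1)$, the only other trial step is $\xi$. The step length is multiplied by $e^{c(1-p_0)}$ after a success and by $e^{-cp_0}$ after a failure, where $c>0$. In compass search, the other trial steps are the vectors of a fixed basis and their opposites. The step length is doubled after a success and halved after a failure.

**Theorem 6.2.** *Consider either compass search, or the $(1+1)$-ES where $\xi$ and $-\xi$ have the same distribution and*
$$E[\ln(1+\|\xi\|)]<\infty,\qquad\inf_{v\neq0}P(\langle v,\xi\rangle<0)>p_0 .$$
*On every positive definite quadratic problem, $\mathcal M$ is finite, and case* (ii) *of Theorem 3.1 occurs a.s. from almost every starting point.*

**Proof.** The hypotheses are invariant under linear changes of variables, so we work on the sphere. It suffices to check (H2), to exclude case (i), and to bound the $\kappa(\mu)$ away from zero.

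For compass search, a failure implies $\|Z_n\|\leqslant C$ for some constant $C$, which gives (H2). The point $X_n$ belongs to $X_0+s_n\mathcal L$, where $\mathcal L$ is the lattice generated by the basis. Since $r_n$ strictly decreases at each success, $s_n$ cannot remain constant forever.

Just after $s_n$ has been halved, we have $r_n\leqslant2Cs_n$. The ball of this radius contains at most $L$ points of $X_0+s_n\mathcal L$, with $L$ independent of $n$ and $X_0$. So the next halving comes after at most $L$ successes and $L+1$ failures. Hence $\limsup n^{-1}\ln s_n\leqslant-\ln2/(2L+1)$, as required.

For the $(1+1)$-ES, we have $m(z)=c\,(P(\|z+\xi\|<\|z\|)-p_0)$. Fatou's lemma, applied along sequences $z\to\infty$ with a limiting direction, gives (H2). A success requires $0<\|\xi\|<2\|z\|$, so there is a $\varrho>0$ such that $m(z)\leqslant-cp_0/2$ for $\|z\|<\varrho$.

Consider the event $\liminf n^{-1}\ln\sigma_n\geqslant-cp_0/4$. On this event, (2) shows that $\{\|z\|\geqslant\varrho\}$ is visited with lower frequency at least $p_0/4$. By Lemma 2.1, a fixed annulus $\mathcal A=\{\varrho\leqslant\|z\|\leqslant R\}$ is visited with lower frequency at least $p_0/8$.

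By symmetry, a failure always has probability at least $1/2$. A fixed number $k$ of consecutive failures carries $\mathcal A$ into a compact set where $m>0$. On this set, the continuous function
$$z\mapsto E\big[\min\big(1,\ln^+(\|z\|/\|z+\xi\|)\big)\big]$$
is positive. There is thus a $\beta>0$ such that
$$E\big[\min\big(1,\ln(r_n/r_{n+k+1})\big)\mid\mathcal G_n\big]\geqslant\beta\,\mathbf 1\{Z_n\in\mathcal A\}.$$
Apply the strong law for martingales to each residue class modulo $k+1$, and add the results. As $r_n$ is nonincreasing, we obtain
$$\limsup\frac1n\ln r_n\leqslant-\frac{\beta p_0}{8(k+1)}$$
on the event considered. This excludes case (i). It also shows that every $\kappa(\mu)$ is at most $-\min\big(cp_0/4,\ \beta p_0/(8(k+1))\big)$. □

**Comments.** If $\xi$ is uniform on $\{-1,1\}^d$, then $P(\langle v,\xi\rangle=0)\leqslant1/2$ for $v\neq0$. The infimum in Theorem 6.2 is then at least $1/4$, so the one-fifth rule is covered in every dimension.

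The restriction to almost every starting point cannot be removed from Theorem 3.1. For instance, compass search started at a basis vector reaches the optimum in one step.

## 7. Discussion

The existence of an exact convergence rate does not depend on any smoothing by the mutations. A strategy that converges magnifies the fine structure of its starting point, and this supplies the randomness that a mutation density would otherwise provide. The resulting renewals yield a stationary density, a law of large numbers, and the equality between $d$ times the speed and the information rate. This answers the robustness question of [5] at the qualitative level. The value of the rate depends on the mutation distribution, whereas its existence and its meaning do not.

Some limitations should be kept in mind. Whether $h$ is positive must still be decided for each parameter setting, although Section 6 shows that a rough estimate is enough. In case (i) we do not prove that a rate of divergence exists. Outside the self-adaptive class, we do not know when $\mathcal M$ has only one element. Theorem 5.1 is local. Finally, evolution paths and covariance adaptation are not covered. The latter makes the directions of the cuts depend on earlier rankings, so extending the entropy formula to it will require a substitute for inequality (8).
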